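# Similarity and Alignability Inference for Noisy Manifold Data with Subcritical Principal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized manifold spectral dissimilarity (nMSD) compares two high-dimensional datasets through the principal variances of their latent signals. Existing inference for it requires every principal variance to produce an outlier in the sample spectrum. We show that, for a generic sampling density on the latent manifold, one outlier is enough. We construct a polynomial-time procedure that finds the signal rank and estimates all principal variances, including subcritical ones, at rate $N^{-1/2}$. It yields a chi-square test of alignability whose covariance is estimated from the data. The noise variances and the incoherent signal directions are unknown and otherwise unstructured. The only signal-strength assumption is that no subspace of latent coordinates is both spectrally invisible and decoupled from the others. Conversely, a sufficiently weak decoupled subspace rules out consistent estimation. For a family of ellipses we find the exact threshold for estimability, and it involves the largest principal variance alone.

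**Keywords:** Data integration; Heteroskedastic noise; Phase transition; Spiked models; U-statistics.

## 1 Introduction

High-dimensional measurements such as single-cell expression profiles are often modelled as noisy points on a low-dimensional manifold. Two such datasets can be compared through the distribution of their latent variance over principal axes. A curved manifold may have a few long axes and several short ones created by its bending. When the dimension is comparable to the sample size, the short axes can fall below the phase transition of Baik, Ben Arous and Péché (2005), and then they produce no outlying sample eigenvalue. We show that their variances can usually still be estimated at the parametric rate.

Each dataset follows the model
$$
Y=[S_1,\dots,S_N]+\Sigma^{1/2}X\in\mathbb R^{p\times N},\tag{1}
$$
where the signals $S_\mu$ have covariance $M$ of rank $r$. Chen and Ma (2025) introduced the nMSD, the distance between the normalized spectra of $M$ in two datasets. Their main results concern a consistent estimator (Theorem 3.2) and a Wald test of zero nMSD (Theorems 3.4 and 3.5). They assume that all $r$ spikes are supercritical and separated, and that the noise has block-constant variances and zero third moments. Their closed-form estimator is derived for Haar-distributed signal directions, and their test is analysed with its population covariance.

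Other work on spike strengths also requires the spikes of interest to be supercritical. This includes the central limit theorems of Bai and Yao (2008), Bao et al. (2022) and Lin et al. (2024), and the whitening estimators of Leeb and Romanov (2021). Bao et al. (2026) allow a general unknown variance profile and consistently estimate the spikes above a spectral threshold. Reweighting lowers the spectral threshold but does not remove it (Behne and Reeves, 2022; Hong et al., 2023; Zhang and Mondelli, 2024).

The mechanism that we use to pass this threshold comes from learning theory, where one recovered direction is known to help in finding another (Bardone and Goldt, 2024; Troiani et al., 2024). The closest work is by Mendes et al. (2026), on a Gaussian-noise model with two dependent latent variables. From a stability analysis of message passing, they find that both directions are weakly recovered once the first is supercritical, provided a mixed moment is nonzero. These results concern nonzero correlation with the signal directions. They do not give confidence intervals or tests for signal strengths.

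Our contributions are as follows.

- We replace supercriticality of all spikes by a strictly weaker condition (Assumption 2.3). For Haar directions and generic sampling densities, it constrains only the largest principal variance. The others may be arbitrarily small positive constants.
- Under this condition we prove root-$N$ consistency and asymptotic normality (Theorem 3.2). The rank, latent law and noise variances are unknown. Block structure, zero skewness and Haar directions are not needed.
- We prove the chi-square limit of the alignability test with an estimated covariance. We also give a confidence interval that remains valid at tied principal variances and at zero nMSD (Theorem 3.3).
- We prove that decoupled subspaces are an obstruction for all estimators, and we find an exact threshold for a family of ellipses (Theorem 3.4).

Section 2 sets out the model and the signal condition. Section 3 gives the procedures and their guarantees. All proofs are in the Supplementary Material that follows.

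We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The matrix $B^\circ$ is $B$ with its diagonal set to zero, and $P_V$ is the orthogonal projection onto $V$. The columns of $Y$ are $Y_\mu$, and $Q_I$ is the average of $Y_\mu Y_\mu^\top$ over $\mu\in I$. Positive constants $c,C$ do not depend on $N$.

## 2 Noisy Manifold Model, Spectral Dissimilarity, and Hidden Subspaces

### 2.1 Noise and latent signals

We omit the dataset index when discussing a single dataset.

**Assumption 2.1 (Noise).** We have $p/N\to\varphi\in(0,\infty)$. The entries of $X$ are independent of each other and of the signals. They have mean zero, variance one, and uniformly bounded moments of each order. The matrix $\Sigma=\operatorname{diag}(\sigma_i)$ has entries in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

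**Assumption 2.2 (Signals).** We have $S_\mu=Az_\mu$, where $A\in\mathbb R^{p\times r}$ is deterministic and $r\ge2$ is fixed.

1. The $z_\mu$ are i.i.d. with mean zero, covariance $I_r$ and $|z_\mu|\le\kappa$ for a constant $\kappa$. Their law converges weakly to that of a vector $z$.
2. The rows $a_i$ of $A$ satisfy $\max_i|a_i|\to0$.
3. For every continuous $f$, the limits
$$
\nu(f)=\lim p^{-1}\operatorname{Tr}f(\Sigma),\qquad \Gamma(f)=\lim A^\top f(\Sigma)A
$$
exist, and $D:=\Gamma(1)$ is positive definite.

Centered samples from a compact manifold with an $r$-dimensional linear span have this form, with $z_\mu$ their standardized coordinates. When $\|A\|$ is bounded, the limits always exist along subsequences. Some condition like part 2 is needed, because an independent factor that loads on one feature can be absorbed into that feature's noise.

We call the loadings *isotropic* if $\Gamma(f)=\nu(f)D$ for all $f$. Haar-distributed signal directions are almost surely isotropic and satisfy part 2.

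### 2.2 Spectral dissimilarity

Let $\mathcal D_1\ge\dots\ge\mathcal D_r$ be the nonzero eigenvalues of $M=AA^\top$. The profile and the nMSD of Chen and Ma (2025) are
$$
\Pi=\frac{(\mathcal D_1,\dots,\mathcal D_r)^\top}{\sum_j\mathcal D_j},\qquad d_r=|\Pi^{(1)}-\Pi^{(2)}|.
$$
Both may depend on $N$. Two datasets are called alignable if $d_r=0$.

### 2.3 Hidden subspaces

**Definition 2.1.** A unit vector $v\in\mathbb R^r$ is *visible* if some positive continuous function $f$ of the noise variance $\sigma$ satisfies
$$
\varphi\,\nu(\sigma^2f^2)<1<v^\top\Gamma(f)v.\tag{2}
$$
A subspace $H\subseteq\mathbb R^r$ is *decoupled* if it is invariant under every $\Gamma(f)$ and
$$
\mathbb E[P_Hz\mid P_{H^\perp}z]=0.
$$
It is *hidden* if it is decoupled and contains no visible vector.

Condition (2) is a supercriticality condition for principal component analysis with feature weights $f/(1+\sigma f)$. Unweighted analysis corresponds to $f=1/(\xi-\sigma)$, and whitening to $f\propto1/\sigma$.

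**Assumption 2.3 (Signal condition).** The only hidden subspace is $\{0\}$.

**Proposition 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Assumption 2.3 holds if there is $\xi>\sigma_{\max}$ with $\varphi\,\nu(\sigma^2/(\xi-\sigma)^2)<1$ and $\liminf\lambda_r(\Sigma+M)>\xi$.*

*(ii) Let the loadings be isotropic, with $D=\operatorname{diag}(D_1>\dots>D_r)$, and put*
$$
D_*=\{\varphi/\nu(\sigma^{-2})\}^{1/2}.
$$
*Assumption 2.3 fails exactly when some nonempty $J\subseteq\{j:D_j\le D_*\}$ has $\mathbb E[z_J\mid z_{J^c}]=0$. In particular, it holds if $D_1>D_*$ and*
$$
\mathbb E[z_j\mid z_1]\not\equiv0\quad\text{for all }j\ge2.\tag{3}
$$

*(iii) Suppose $z_1$ has no atoms. Consider the positive continuous densities relative to the law of $z$ that preserve its mean and covariance. Those under which (3) holds form an open and dense subset in the uniform norm.*

Part (i) is the usual form of the requirement that all spikes be supercritical, as in Assumption 3.1 of Chen and Ma. Parts (ii) and (iii) give the sense in which one supercritical spike generically suffices.

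## 3 Main results

Call $L\in\mathbb R^{p\times r}$ a *probe* if its columns are orthonormal and $A^\top L$ is invertible. For a probe, set
$$
K=(K_1,K_2)=(L^\top ML,\;L^\top M^2L).
$$
The matrix $O=A^\top LK_1^{-1/2}$ is orthogonal. Hence
$$
M=(ML)K_1^{-1}(ML)^\top,\qquad K_1^{-1/2}K_2K_1^{-1/2}=O^\top A^\top AO.\tag{4}
$$
The first identity is the classical Nyström formula. The second shows that $\Pi$ equals the ordered spectrum $\pi(K)$ of
$$
F(K)=K_1^{-1/2}K_2K_1^{-1/2}\big/\operatorname{Tr}(K_1^{-1}K_2).
$$
A probe therefore need not be close to the signal space. We first construct one, and then estimate $K$ on fresh observations.

### 3.1 Probe construction and rank estimation

Let $f_1=1,f_2,f_3,\dots$ enumerate the functions $e^q$, where $q$ is a polynomial with rational coefficients. Put $w_l=f_l/(1+\sigma f_l)$ and $m_k=\lfloor(1-2^{-k})N\rfloor$. For a matrix $L$ with rows $\ell_i$, a polynomial $h$, and a batch $I$ of columns, define $b_h\in\mathbb R^p$ by
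$$
(b_h)_i=\frac1{\#I}\sum_{\mu\in I}Y_{i\mu}\,h(L^\top Y_\mu-\ell_iY_{i\mu}).\tag{5}
$$
This correlates feature $i$ with a nonlinear function of the scores computed without that feature.

**Algorithm 1 (Probe and rank).** Run Steps 1 and 2 for each $k\le\sqrt{\log N}$, and then Step 3.

1. **Spectral start.** Let $Q=Q_{\{1,\dots,m_k\}}$ and let $\widehat\Sigma$ be its diagonal part. For each $l\le k$, put $\widehat W=w_l(\widehat\Sigma)$ and collect the vectors $\widehat W^{1/2}u$, where $u$ runs over the top $k$ eigenvectors of $\widehat W^{1/2}Q\widehat W^{1/2}$. Let $\mathcal B_1$ be the span of all collected vectors.
2. **Compression and lifting.** Cut columns $m_k+1,\dots,m_{k+1}$ into $2k$ equal batches, dropping any remainder. For $j=1,\dots,k$:
   - Take an orthonormal basis $B$ of $\mathcal B_j$ and a new batch $I$. Let $L_j$ be $B$ times the matrix of the top $k$ eigenvectors of $B^\top Q_I^\circ B$.
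   - If $j<k$, compute (5) with $L=L_j$ on a new batch, for all monomials $h$ of degree at most $k$. Let $\mathcal B_{j+1}$ be spanned by $\mathcal B_1$, the columns of $L_j$, and all $f_l(\widehat\Sigma)b_h$ with $l\le k$.

   Record $L^{(k)}=L_k$ and the top eigenvalues $s_{k1}\ge\dots\ge s_{kk}$ from the last compression.
3. **Selection.** Let $\hat r$ be the largest $j$ such that $s_{kj}>N^{-1/4}$ for some $k$. Let $\hat k$ be the smallest $k\ge\hat r$ with $\max_{\hat r\le k'\le k}s_{k'\hat r}\ge2^{-k}$. Return the first $\hat r$ columns $L$ of a maximizing $L^{(k')}$. Reserve the columns after $m_{\hat k+1}$ for inference.

Here and below, outputs are set arbitrarily if a step is undefined. This has probability tending to zero.

**Proposition 3.1.** *Under Assumptions 2.1–2.3, we have $\mathbb P(\hat r=r)\to1$, $\hat k=O_{\mathbb P}(1)$ and $\|(L^\top ML)^{-1}\|=O_{\mathbb P}(1)$.*

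### 3.2 Similarity inference

Relabel the reserved columns as $Y_1,\dots,Y_n$, and let $Q=Q_{\{1,\dots,n\}}$. We regard pairs of symmetric matrices as Euclidean vectors, and write $U^{\otimes2}$ for an outer product.

**Algorithm 2 (Profile and covariance).**

1. **Diagonal of the signal.** Put $G(\delta)=(Q^\circ+\operatorname{diag}\delta)L$. Starting from $\delta=0$, replace $\delta$ by the diagonal of $G(\delta)\{L^\top G(\delta)\}^{-1}G(\delta)^\top$. Do this $\lceil\log_2N\rceil$ times.
2. **Pairwise statistics.** Set $G_\mu=\{(Y_\mu Y_\mu^\top)^\circ+\operatorname{diag}\delta\}L$ and
$$
U_{\mu\tau}=\tfrac12\big(L^\top G_\mu+L^\top G_\tau,\;G_\mu^\top G_\tau+G_\tau^\top G_\mu\big).
$$
Let $\bar U_\mu=(n-1)^{-1}\sum_{\tau\ne\mu}U_{\mu\tau}$ and $\widehat K=n^{-1}\sum_\mu\bar U_\mu$.
3. **Estimates.** Return $\widehat{\mathcal D}_j=\lambda_j(\widehat K_1^{-1/2}\widehat K_2\widehat K_1^{-1/2})$ and $\widehat\Pi=\pi(\widehat K)$.
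4. **Covariance.** Let $\widehat\Omega$ be the positive semidefinite part of
$$
\frac4n\sum_\mu(\bar U_\mu-\widehat K)^{\otimes2}-\frac2{n^3}\sum_{\mu\ne\tau}U_{\mu\tau}^{\otimes2}.\tag{6}
$$
When $F(\widehat K)$ has simple spectrum, return $\widehat V=n^{-1}\pi'(\widehat K)\widehat\Omega\,\pi'(\widehat K)^\top$.

Step 1 adapts the diagonal imputation of Zhang, Cai and Wu (2022). The use of distinct observations in Step 2 follows Chen and Qin (2010) and Kong and Valiant (2017). The second sum in (6) corrects the jackknife, which counts the degenerate part of a U-statistic twice (compare Cattaneo, Crump and Jansson, 2014).

**Theorem 3.2 (Estimation).** *Under Assumptions 2.1–2.3,*
$$
\max_{j\le r}|\widehat{\mathcal D}_j-\mathcal D_j|=O_{\mathbb P}(N^{-1/2}),\qquad|\widehat\Pi-\Pi|=O_{\mathbb P}(N^{-1/2}).
$$
*Suppose also that $D$ has simple spectrum, and let $O_r\in\mathbb R^{r\times(r-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $NO_r^\top\widehat VO_r$ and its inverse are $O_{\mathbb P}(1)$, and*
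$$
(O_r^\top\widehat VO_r)^{-1/2}O_r^\top(\widehat\Pi-\Pi)\xrightarrow{d}\mathcal N(0,I_{r-1}).
$$

The rate is optimal. Under Gaussian noise, stretching the leading axis by $1+N^{-1/2}$ changes $\Pi$ by order $N^{-1/2}$. The Kullback–Leibler divergence between the two models stays bounded, even if the $z_\mu$ are observed.

### 3.3 Alignability inference

Take two independent datasets of common rank $r$. They may have different sample sizes, noise laws, loadings and latent laws. Both sample sizes are of order $p$, and $N$ now denotes the smaller one. If the ranks differ, Proposition 3.1 detects this with probability tending to one.

Define
$$
\widehat\Delta=\widehat\Pi^{(1)}-\widehat\Pi^{(2)},\qquad\hat d_r=|\widehat\Delta|,\qquad T_\Pi=\widehat\Delta^\top(\widehat V^{(1)}+\widehat V^{(2)})^+\widehat\Delta.
$$
For each dataset, independently draw $Z^*\sim\mathcal N(0,n^{-1}F'(\widehat K)\widehat\Omega F'(\widehat K)^\top)$. Let $\hat q_\alpha$ be the $(1-\alpha)$-quantile of $|Z^{*(1)}|+|Z^{*(2)}|$, given the data.

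**Theorem 3.3 (Testing and confidence intervals).** *Suppose both datasets satisfy Assumptions 2.1–2.3. Then $\hat d_r-d_r=O_{\mathbb P}(N^{-1/2})$, and the following hold.*

*(i) Suppose both matrices $D$ have simple spectrum. If $d_r=0$, then $T_\Pi\xrightarrow{d}\chi^2_{r-1}$. If $\sqrt N\,d_r\to\infty$, then $T_\Pi\to\infty$ in probability.*

*(ii) With no condition on eigenvalue multiplicities or on $d_r$, we have $\hat q_\alpha=O_{\mathbb P}(N^{-1/2})$ and*
$$
\liminf\mathbb P(|\hat d_r-d_r|\le\hat q_\alpha)\ge1-\alpha.
$$
*Thus rejecting when $\hat d_r>\hat q_\alpha$ has asymptotic level at most $\alpha$, and its power tends to one if $\sqrt N\,d_r\to\infty$.*

### 3.4 Limits of estimation

We say that an estimator is consistent on a class of loading sequences if $\widehat\Pi-\Pi\to0$ in probability along every sequence in the class. In the next theorem the estimator may know $r$, $\Sigma$ and the latent law.

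**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold, $X$ is Gaussian, and each $z_\mu$ has the law of $z$.*

*(i) Let $H\ne\{0\},\mathbb R^r$ be decoupled, and let $\sum_i|a_i|^4=O(1/N)$. Let $\mathcal A_t$ be the class of loading sequences with rows $(P_{H^\perp}+\epsilon_itP_H)a_i$, $\epsilon_i=\pm1$, that have the same $\Gamma$ as the choice $\epsilon_i\equiv1$. There is $t_0>0$ such that no estimator is consistent on $\mathcal A_t\cup\mathcal A_{t'}$ for any $0<t<t'\le t_0$.*

*(ii) Let $z=\sqrt2(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ has density $(1+\frac18\sin4\vartheta)/(2\pi)$. Fix $D_1$, and consider all isotropic loadings with $D=\operatorname{diag}(D_1,D_2)$ and $0<D_2<D_1$. If $D_1>D_*$, the conclusions of Theorem 3.2 hold throughout this class. If $D_1<D_*$, no estimator is consistent on it.*

If $\vartheta$ is uniform instead, the minor axis is decoupled and part (i) applies. The shape of the sampling density can therefore decide whether a short axis is estimable.

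**Remark 3.5.** Part (i) concerns sufficiently weak decoupled subspaces. We do not determine their critical strength for every latent law. The reserved fraction $n/N$ is bounded away from zero in probability but can be small, so we make no claim of efficient variance. Algorithm 1 is designed for asymptotic adaptivity, and we have not studied it numerically.

# Supplementary Material

## S1 Moment bounds and quadratic statistics

Rosenthal's inequality and the boundedness of $\|A\|$ and $z_\mu$ give the first bound in
$$
\|u^\top Y_\mu\|_q\le C_q|u|,\qquad\|u^\top(Y_\mu Y_\mu^\top)^\circ v\|_q\le C_q|u||v|.\tag{S1}
$$
The second follows from the first, because the variable equals $(u^\top Y_\mu)(v^\top Y_\mu)-\sum_iu_iv_iY_{i\mu}^2$. Also $\mathbb E(Y_\mu Y_\mu^\top)^\circ=M^\circ$.

**Lemma S1.** *Let $\eta_1,\dots,\eta_n\in\mathbb R^d$ be independent and centered, with $d\le Cn$ and $\|u^\top\eta_\mu\|_4\le C|u|$ for all $u$. Let $\theta\in\mathbb R$, $b\in\mathbb R^d$ and $J=J^\top$ be deterministic, with $|\theta|+|b|+\|J\|\le C$.*

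*(a) For any index set $I$, the vector $s=n^{-1}\sum_{\mu\in I}\eta_\mu$ satisfies $\mathbb E|s|^4\le C$ and $\operatorname{Var}(b^\top s)+\operatorname{Var}(s^\top Js)\le C/n$.*

*(b) Put $u_{\mu\tau}=\theta+\frac12b^\top(\eta_\mu+\eta_\tau)+\eta_\mu^\top J\eta_\tau$. Let $\bar u_\mu$ be its average over $\tau\ne\mu$, and $\bar u$ the average of the $\bar u_\mu$. Put $v=v_1+v_2$, where*
$$
v_1=\frac1n\sum_\mu\mathbb E(b^\top\eta_\mu)^2,\qquad v_2=\frac2{n^3}\sum_{\mu\ne\tau}\mathbb E(\eta_\mu^\top J\eta_\tau)^2.
$$
*Then $v\le C$, and $\sqrt n(\bar u-\theta)\xrightarrow{d}\mathcal N(0,\lim v)$ whenever $v$ converges. Moreover,*
$$
\frac4n\sum_\mu(\bar u_\mu-\bar u)^2=v_1+2v_2+o_{\mathbb P}(1),\qquad\frac2{n^3}\sum_{\mu\ne\tau}u_{\mu\tau}^2=v_2+o_{\mathbb P}(1).\tag{S2}
$$

*Proof.* The covariances $\mathcal C_\mu$ of the $\eta_\mu$ have bounded norm, and $\mathbb E|\eta_\mu|^4\le Cn^2$. Conditioning on $\eta_\tau$ gives $\|\eta_\mu^\top J\eta_\tau\|_4\le C\sqrt n$ for $\mu\ne\tau$, so $v\le C$. These bilinear terms are uncorrelated for distinct unordered pairs. Hence
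$$
\operatorname{Var}(s^\top Js)\le Cn^{-4}(n\cdot n^2+n^2\cdot n)\le C/n.
$$
The bound for $b^\top s$ is immediate. Taking $J=I$ and using $\mathbb E|s|^2\le C$ completes (a).

For (b), let $s_{<\mu}$ and $s_{\ne\mu}$ be the sums of $\eta_\tau/(n-1)$ over $\tau<\mu$ and over $\tau\ne\mu$. Then
$$
\sqrt n(\bar u-\theta)=n^{-1/2}\sum_\mu\eta_\mu^\top(b+2Js_{<\mu}).
$$
The summands are martingale differences whose fourth moments sum to $O(1/n)$. With $q_\mu(s)=(b+2Js)^\top\mathcal C_\mu(b+2Js)$, their conditional variances sum to $n^{-1}\sum_\mu q_\mu(s_{<\mu})$. This has mean $v+o(1)$ and, by (a), variance $O(1/n)$. The martingale central limit theorem gives the normal limit.

Next put $\zeta_\mu=\eta_\mu^\top(b+2Js_{\ne\mu})$. We have $\|\zeta_\mu\|_4\le C$ and
$$
\|2(\bar u_\mu-\bar u)-\zeta_\mu\|_2\le Cn^{-1/2},\qquad \frac1n\sum_\mu\mathbb E\zeta_\mu^2=v_1+2v_2+o(1).
$$
For $\mu\ne\tau$, delete $\eta_\tau$ from $\zeta_\mu$ and $\eta_\mu$ from $\zeta_\tau$. Each changes by $O(n^{-1/2})$ in $L^4$. Given the other vectors, the modified variables are independent. Their conditional second moments are $q_\mu$ and $q_\tau$ evaluated at the remaining sum, and these have variance $O(1/n)$ by (a). Thus $\operatorname{Cov}(\zeta_\mu^2,\zeta_\tau^2)=O(n^{-1/2})$, which proves the first part of (S2).

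The second sum in (S2) has mean $v_2+O(1/n)$. The variables $u_{\mu\tau}^2/n$ are bounded in $L^2$ and independent for disjoint pairs, so its variance is $O(1/n)$. ∎

## S2 Proof of Proposition 2.1

(i) Choose $\xi<\xi'<\liminf\lambda_r(\Sigma+M)$. For large $N$, the matrix $\xi'-\Sigma-AA^\top$ has $r$ negative eigenvalues. Congruence by $(\xi'-\Sigma)^{-1/2}$ gives $A^\top(\xi'-\Sigma)^{-1}A\succ I$. The function $f=1/(\xi-\sigma)$ is at least $(\xi'/\xi)/(\xi'-\sigma)$. So $\Gamma(f)\succeq(\xi'/\xi)I$, and every unit vector is visible.

(ii) We have $\nu(f)^2\le\nu(\sigma^2f^2)\nu(\sigma^{-2})$, with equality for $f\propto\sigma^{-2}$. Hence $v$ is visible exactly when $v^\top Dv>D_*$. The invariant subspaces of $D$ are the coordinate subspaces, which proves the equivalence. If $D_1>D_*$, any such $J$ omits the index 1, so $\mathbb E[z_J\mid z_1]=0$. This contradicts (3).

(iii) Fix $j\ge2$. Polynomials are dense in $L^2$ of a compactly supported law. So under a density $g$, the condition $\mathbb E[z_j\mid z_1]\not\equiv0$ holds exactly when $\mathbb E[g(z)z_jz_1^l]\ne0$ for some $l$. This is an open condition.

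Since $z_1$ has no atoms and $\mathbb Ez_j^2=1$, the functions $z_jz_1^l$, $l\ge0$, are linearly independent in $L^2$. One of them therefore has a nonzero residual $h$ after projection onto the polynomials of degree at most two. For small $t$, the density $g+th$ is admissible, and $\mathbb E[(g+th)z_jz_1^l]$ has slope $\mathbb Eh^2>0$ in $t$. The condition is thus dense. Intersect over $j$. ∎

## S3 Proof of Proposition 3.1

Until Section S3.4, the stage $k\ge r$ is fixed and constants may depend on it. All batches then have size of order $N$. Write $\varphi_k=\varphi/(1-2^{-k})$.

Since $\mathbb EY_{i\mu}^2=\sigma_i+|a_i|^2$, a fourth-moment bound and a union bound give
$$
\|\widehat\Sigma-\Sigma\|=o_{\mathbb P}(1).\tag{S3}
$$

### S3.1 The spectral start

We use the following random matrix result. Let $m\asymp p$ and $T=\operatorname{diag}(t_i)$, where $0<t_i\le1-c$ and $m^{-1}\sum_it_i^2/(1-t_i)^2\le1-c$. Let $E=T^{1/2}X/\sqrt m$, with $X$ a $p\times m$ matrix as in Assumption 2.1. Put
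$$
x=1+\frac1m\sum_i\frac{t_i}{1-t_i},\qquad\mathcal R=(x-EE^\top)^{-1}.
$$
Then $\|E\|^2\le x-c'$ with probability tending to one, and
$$
\mathcal R\simeq x^{-1}(I-T)^{-1},\qquad\mathcal RE\simeq0,\qquad E^\top\mathcal RE\simeq(x-1)I.\tag{S4}
$$
Here $\simeq$ means that bilinear forms in bounded deterministic vectors differ by $o_{\mathbb P}(1)$.

This is Theorem 2.1 and Corollary 2.3 of Erdős, Krüger and Schröder (2019), applied to the symmetric matrix with off-diagonal blocks $E,E^\top$. Those results say that, at a fixed distance from the self-consistent spectrum, there are no eigenvalues with probability tending to one, and the resolvent is $\simeq$ the solution of the Dyson equation. In our case that solution at $\sqrt x$ is
$$
-\operatorname{diag}\big(x^{-1/2}s(s-T)^{-1},\;x^{1/2}s^{-1}I\big),\qquad x=\theta(s):=s+\frac1m\sum_i\frac{st_i}{s-t_i}.
$$
By Silverstein and Choi (1995), if $s>\max_it_i$ and $\theta'(s)>0$, then $\theta(s)$ lies outside the squared self-consistent spectrum and $s$ is the relevant root. Our hypotheses give $\theta'\ge c/2$ on $[1-\epsilon,\infty)$ for a fixed $\epsilon>0$. So $\theta(1)$ exceeds that spectrum by a fixed margin, and taking $s=1$ gives (S4).

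**Lemma S2.** *Let $l\le k$ and $\varphi_k\nu(\sigma^2f_l^2)<1$. There is $\varepsilon_N=o_{\mathbb P}(1)$ with the following property. For every unit eigenvector $v$ of $\Gamma(f_l)$ with eigenvalue $\lambda>1$, some $b\in\mathcal B_1$ satisfies $|b|\le C$ and $b^\top Av\ge1-\varepsilon_N$.*

*Proof.* Put $W=w_l(\Sigma)$, $T=W\Sigma$, $m=m_k$ and $\tilde A=W^{1/2}A$. Since $t_i/(1-t_i)=\sigma_if_l(\sigma_i)$, the result above applies.

Let $Z$ have rows $z_\mu^\top/\sqrt m$. It is independent of $E$, has bounded norm, and satisfies $Z^\top Z\to I$ in probability. Since $W(I-T)^{-1}=f_l(\Sigma)$, (S4) gives, up to $o_{\mathbb P}(1)$,
$$
\tilde A^\top\mathcal R\tilde A=\Gamma(f_l)/x,\qquad\tilde A^\top\mathcal REZ=0,\qquad Z^\top E^\top\mathcal REZ=(x-1)I.
$$
By (S3), the matrix $\mathcal H=x-\widehat W^{1/2}Q\widehat W^{1/2}$ satisfies, in operator norm,
$$
\mathcal H=\mathcal R^{-1}-\tilde AZ^\top E^\top-EZ\tilde A^\top-\tilde A\tilde A^\top+o_{\mathbb P}(1).
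$$
Take $y=\mathcal R(x\tilde Av+\lambda EZv)$. With probability tending to one, $|y|\le C$. Uniformly in $v$, we have $\tilde A^\top y=\lambda v+o_{\mathbb P}(1)$ and $Z^\top E^\top y=\lambda(x-1)v+o_{\mathbb P}(1)$. Therefore
$$
\mathcal Hy=-x(\lambda-1)\tilde Av+o_{\mathbb P}(1).
$$

Let $P$ project onto the top $k$ eigenvectors of $\widehat W^{1/2}Q\widehat W^{1/2}$. The signal has rank $r\le k$, so all remaining eigenvalues are at most $\|E\|^2+o_{\mathbb P}(1)$. With probability tending to one, $\mathcal H$ is thus positive on the range of $I-P$, and $y^\top\mathcal Hy\ge y^\top P\mathcal Hy$. Substituting the last display and dividing by $-x(\lambda-1)$ gives
$$
y^\top P\tilde Av\ge\lambda-o_{\mathbb P}(1).
$$
Take $b=\widehat W^{1/2}Py$. On the exceptional event, take $b=0$ and $\varepsilon_N=1$. ∎

### S3.2 Lifting and compression

**Lemma S3.** *Let $L\in\mathbb R^{p\times k}$ have orthonormal columns and be independent of the batch in (5). There is $\varepsilon_N=o_{\mathbb P}(1)$ with the following property. For every polynomial $g$ of degree at most $k$ with coefficients bounded by one, the span of the $b_h$ contains a vector $b$ with $|b|\le C+\varepsilon_N$ and*
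$$
\max_{l\le k}\big|A^\top f_l(\widehat\Sigma)b-\Gamma(f_l)\,\mathbb E_z[z\,g(L^\top Az)]\big|\le\varepsilon_N.
$$

*Proof.* Condition on $L$. The bounds below are uniform in $L$. Fix a monomial $h$, and let $\psi_\mu\in\mathbb R^p$ be the summand in (5). The mean value theorem and (S1) give
$$
\|h(L^\top Y_\mu-\ell_iY_{i\mu})-h(L^\top Y_\mu)\|_8\le C|\ell_i|.\tag{S5}
$$
Since $\sum_i|\ell_i|^2=k$, it follows that
$$
\|u^\top\psi_\mu\|_4\le C|u|+C\sum_i|u_i||\ell_i|\le C|u|.
$$
In particular $|\mathbb Eb_h|\le C$. Lemma S1(a) then gives $|b_h|\le C+o_{\mathbb P}(1)$ and $A^\top f_l(\Sigma)(b_h-\mathbb Eb_h)=o_{\mathbb P}(1)$.

To compute the mean, define an operator on polynomials of degree at most $k$ by
$$
(\mathcal Th)(y)=\frac1{\#I}\sum_{\mu\in I}\mathbb E\,h(y+L^\top\Sigma^{1/2}X_\mu).
$$
The entry $X_{i\mu}$ is independent of $L^\top Y_\mu-\ell_iY_{i\mu}$, so it contributes nothing to $\mathbb E(b_h)_i$. By (S5),
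$$
\mathbb E(b_h)_i=a_i^\top\mathbb E[z_\mu(\mathcal Th)(L^\top Az_\mu)]+O(|a_i||\ell_i|).
$$
The error vector has norm at most $C\max_i|a_i|=o(1)$. The moments of $z_\mu$ converge to those of $z$. Using (S3) as well, we obtain
$$
A^\top f_l(\widehat\Sigma)b_h=\Gamma(f_l)\,\mathbb E_z[z(\mathcal Th)(L^\top Az)]+o_{\mathbb P}(1).
$$

The operator $\mathcal T-I$ is bounded and strictly lowers degree. Thus $\mathcal T^{-1}=\sum_{j=0}^k(I-\mathcal T)^j$ is bounded. Take $b=b_{\mathcal T^{-1}g}$, and use linearity over the finitely many monomials. ∎

For compression, let $B$ have $q$ orthonormal columns and be independent of $I$. By (S1),
$$
\mathbb E\big[|B^\top(Q_I^\circ-M^\circ)B|^2\mid B\big]\le Cq^2/\#I,\tag{S6}
$$
where $C$ does not depend on $k$. Also $\|M-M^\circ\|=\max_i|a_i|^2\to0$. At any fixed stage, the retained eigenvalues $s_1,\dots,s_k$ of the $j$th compression therefore satisfy
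$$
s_i=\lambda_i(B^\top MB)+o_{\mathbb P}(1),\qquad L_j^\top ML_j=\operatorname{diag}(s_i)+o_{\mathbb P}(1).\tag{S7}
$$

### S3.3 A fixed stage reaches every direction

**Lemma S4.** *Under Assumption 2.3, there is $k\ge r$ such that every subspace $V\ne\mathbb R^r$ has at least one of the following properties.*

*(A) $\Gamma(f_l)\mathbb E[z\,g(P_Vz)]\notin V$ for some $l\le k$ and some polynomial $g$ of degree at most $k$.*

*(B) For some $l\le k$ with $\varphi_k\nu(\sigma^2f_l^2)<1$, the space $V^\perp$ contains an eigenvector of $\Gamma(f_l)$ with eigenvalue greater than one.*

*Proof.* Let (B′) be (B) with the eigenvector replaced by a unit vector $v$ such that $v^\top\Gamma(f_l)v>1$. The set of $V$ satisfying (A) or (B′) is open and increases with $k$.

Suppose $V$ fails (A) for all $k$. Linear $g$ show that $V$ is invariant under every $\Gamma(f_l)$. The $f_l$ are dense among positive continuous functions, so $V$ and $V^\perp$ are invariant under every $\Gamma(f)$. Taking $l=1$ gives $\mathbb E[z\,g(P_Vz)]\in D^{-1}V=V$ for all polynomials $g$. Since $z$ is bounded, $V^\perp$ is decoupled. By Assumption 2.3 it contains a visible vector, so (B′) holds for large $k$.

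The proper subspaces, including $\{0\}$, form a compact set. Hence a single $k$ gives (A) or (B′) for all of them. If (A) fails at this $k$, then $V^\perp$ is invariant under $\Gamma(f_l)$ for $l\le k$, and (B′) implies (B). ∎

Fix this $k$. We claim that
$$
\lim_{\epsilon\downarrow0}\limsup_N\mathbb P(s_{kr}\le\epsilon)=0.\tag{S8}
$$
It suffices to show that every subsequence has a further subsequence along which $\liminf s_{kr}>0$ almost surely.

Realize the models on one probability space. Choose the further subsequence so that the errors in (S3), (S7) and Lemmas S2 and S3 tend to zero almost surely, in all $k$ rounds. Fix such an outcome, and take any subsequence along which
$$
A^\top P_{\mathcal B_j}A\to R_j,\qquad A^\top L_j\to\Lambda_j\qquad(j\le k).
$$
By (S7), $\operatorname{rank}\Lambda_j=\operatorname{rank}R_j$ and $s_{kr}\to\lambda_r(R_k)$.

If $b\in\mathcal B_j$ is bounded and $A^\top b$ converges, the limit lies in the range of $R_j$. Indeed, for $v\in\ker R_j$ we have $|b^\top Av|\le|b||P_{\mathcal B_j}Av|\to0$.

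The subspace $\{0\}$ fails (A), because $\mathbb Ez=0$. So it satisfies (B), and Lemma S2 gives $R_1\ne0$. Now let $j<k$ and let $V$ be the range of $\Lambda_j$. The columns of $L_j$ lie in $\mathcal B_{j+1}$, so the range of $R_{j+1}$ contains $V$. If $V\ne\mathbb R^r$, this inclusion is strict:

- In case (A), choose a matrix $\Phi$ with $\Lambda_j\Phi=P_V$. Apply Lemma S3 to a multiple of $g(\Phi^\top\cdot)$. The range of $R_{j+1}$ then contains $\Gamma(f_l)\mathbb E[z\,g(P_Vz)]\notin V$.
- In case (B), Lemma S2 and $\mathcal B_1\subseteq\mathcal B_{j+1}$ give $v^\top R_{j+1}v>0$ for some $v\perp V$.

Thus $\operatorname{rank}R_j\ge\min(j,r)$, and $\lambda_r(R_k)>0$. Every limit point of $s_{kr}$ is positive, which proves (S8).

### S3.4 Selection

By (S8), $\mathbb P(\hat r\ge r)\to1$. For the other direction, note that $M^\circ\preceq M$. At any stage $k>r$, the last compression therefore has
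$$
s_{k,r+1}\le\|B^\top(Q_I^\circ-M^\circ)B\|.
$$
Uniformly over $k\le\sqrt{\log N}$, the number of columns of $B$ is at most $k^2+k+k4^k=N^{o(1)}$, and $\#I=N^{1-o(1)}$. By (S6) and a union bound, $\mathbb P(\hat r>r)\le N^{-1/2+o(1)}$.

We may now replace $\hat r$ by $r$ in Step 3. Then (S8) shows that $\hat k$ is tight. For each fixed $k$, (S7) gives
$$
\mathbb P\big(\hat k=k,\ \lambda_r(L^\top ML)<2^{-k-1}\big)\to0.\tag{S9}
$$
This proves Proposition 3.1. ∎

## S4 Proofs of Theorems 3.2 and 3.3

**Step 1: Conditioning.** Replace $\hat r$ by $r$, which changes the output with probability tending to zero. The event $\{\hat k=k\}$, and the probe on that event, then depend only on the first $m_{k+1}$ columns. The reserved columns are independent of these.

By tightness of $\hat k$ and (S9), it suffices to treat arbitrary deterministic sequences of probes and reserved sets with $K_1\succeq cI$ and $n\ge cN$. Convergence along all such sequences is uniform convergence, so the conditioning can then be removed.

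Put $\eta_\mu=\{(Y_\mu Y_\mu^\top)^\circ-M^\circ\}L$, and let $\bar\eta$ be their average, with rows $\bar\eta_i$. By (S1), the $\eta_\mu$ satisfy Lemma S1 as vectors in $\mathbb R^{pr}$.

**Step 2: The estimated diagonal is negligible.** Let $\delta^*$ be the diagonal of $M$. Write $e=\delta-\delta^*$ and $|e|_L=|\operatorname{diag}(e)L|$, so that
$$
G(\delta)=ML+\bar\eta+\operatorname{diag}(e)L.
$$
By (S1), $\mathbb E|\bar\eta_i|^4\le C/n^2$ and $\mathbb E|L^\top\bar\eta|^2\le C/n$. Hence
$$
\beta:=\max_i|a_i|+\max_i|\bar\eta_i|+|L^\top\bar\eta|=o_{\mathbb P}(1),
$$
$$
\rho:=\Big(\sum_i|\ell_i|^2|\bar\eta_i|^2\Big)^{1/2}+|L^\top\bar\eta|=O_{\mathbb P}(n^{-1/2}).
$$

Work on the event that $\beta$ is below a sufficiently small constant. Initially $\max_i|e_i|\le\beta$. Whenever this bound holds,
$$
\|L^\top G(\delta)-K_1\|\le|L^\top\bar\eta|+|e|_L\le C\beta,
$$
so $L^\top G(\delta)$ has a bounded inverse. The rows of $ML$ and of $G(\delta)$ have norm at most $C\beta$. Comparing the update with the first identity in (4), the next error $e^+$ satisfies
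$$
|e_i^+|\le C\beta\big(|\bar\eta_i|+|e_i|+|L^\top\bar\eta|+|e|_L\big).
$$
Thus $\max_i|e_i^+|\le C\beta^2\le\beta$ and $|e^+|_L\le C\beta(\rho+|e|_L)$. After $\lceil\log_2N\rceil$ updates,
$$
|e|_L\le C\beta\rho+C/N=o_{\mathbb P}(n^{-1/2}).
$$

Let stars denote the statistics computed with $\delta^*$, so that $G_\mu^*=ML+\eta_\mu$. Every $G_\mu-G_\mu^*$ equals $\operatorname{diag}(e)L$, and $|\bar\eta|=O_{\mathbb P}(1)$. Therefore
$$
|\widehat K-\widehat K^*|\le C|e|_L(1+|\bar\eta|)=o_{\mathbb P}(n^{-1/2}).
$$
Also $|U_{\mu\tau}-U_{\mu\tau}^*|\le C|e|_L(1+|\eta_\mu|+|\eta_\tau|)$, whose mean square over pairs is $o_{\mathbb P}(1)$. Both starred sums in (6) are $O_{\mathbb P}(1)$, by (S2) as applied in Step 3. By Cauchy–Schwarz, replacing $\delta$ by $\delta^*$ changes (6) by $o_{\mathbb P}(1)$.

**Step 3: Normal limit and covariance estimation.** For a fixed pair $\Theta=(\Theta_1,\Theta_2)$ of symmetric matrices, $\langle\Theta,U_{\mu\tau}^*\rangle$ has the form in Lemma S1(b), with
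$$
\theta=\langle\Theta,K\rangle,\qquad b=L\Theta_1+2ML\Theta_2,\qquad J:B\mapsto B\Theta_2.
$$
Its variance $v$ is a bounded quadratic form in $\Theta$. It suffices to work along subsequences on which this form, $K$ and $n/N$ all converge. Let $\Omega$ be the matrix of the limiting form. Lemma S1, the Cramér–Wold device and Step 2 give
$$
\sqrt n(\widehat K-K)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\widehat\Omega\xrightarrow{\mathbb P}\Omega.\tag{S10}
$$

**Step 4: Nondegeneracy.** We show that
$$
\langle\Theta,\Omega\Theta\rangle\ge c|\Theta_2|^2.\tag{S11}
$$
The variables $X_{i\mu}X_{j\mu}$, $i<j$, are orthonormal. For $B\in\mathbb R^{p\times r}$, Bessel's inequality gives
$$
\operatorname{Var}\langle B,\eta_\mu\rangle\ge c_0\,|(BL^\top+LB^\top)^\circ|^2,\qquad c_0=\sigma_{\min}^2/2.
$$
Suppose that $L^\top B=0$, and that row $i$ of $B$ vanishes whenever $|\ell_i|>1/2$. Then $|BL^\top+LB^\top|^2=2|B|^2$, and the diagonal contributes at most $|B|^2$. The variance is therefore at least $c_0|B|^2$.

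At most $4r$ rows have $|\ell_i|>1/2$, so these $B$ form a subspace of codimension at most $5r^2$. Hence $\mathcal C_\mu\succeq c_0I-\mathcal E_\mu$, where $\mathcal E_\mu\succeq0$ has trace at most $5r^2c_0$. It follows that
$$
\mathbb E\langle\eta_\mu,J\eta_\tau\rangle^2=\operatorname{Tr}(J\mathcal C_\mu J\mathcal C_\tau)\ge c_0^2\operatorname{Tr}J^2-C=c_0^2\,p\,|\Theta_2|^2-C.
$$
Inserting this in $v_2$ proves (S11).

**Step 5: Profiles.** By (4), (S10) and Weyl's inequality, the stated rates hold. The map $F$ is smooth near the limit of $K$. So $\sqrt n\{F(\widehat K)-F(K)\}$ converges to a centered Gaussian matrix $Z$ of trace zero, whose covariance is consistently estimated by $F'(\widehat K)\widehat\Omega F'(\widehat K)^\top$.

For a nonzero symmetric $\Psi$ of trace zero, the gradient of $\langle\Psi,F(K)\rangle$ with respect to $K_2$ is
$$
K_1^{-1/2}\{\Psi-\langle\Psi,F(K)\rangle I\}K_1^{-1/2}\big/\operatorname{Tr}(K_1^{-1}K_2)\ne0.
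$$
By (S11), $Z$ is nondegenerate on the symmetric matrices of trace zero.

At a matrix with simple spectrum, the ordered eigenvalues are smooth. Their derivative takes the diagonal in the eigenbasis, and so maps the trace-zero matrices onto $\mathbf 1^\perp$. Thus $\sqrt n(\widehat\Pi-\Pi)$ has a nondegenerate Gaussian limit on $\mathbf 1^\perp$, and $n\widehat V$ converges to its covariance. This proves Theorem 3.2.

**Step 6: Two datasets.** The rate for $\hat d_r$ follows from the triangle inequality. Since $\mathbf 1^\top\pi\equiv1$, we have $\widehat V\mathbf 1=0$ exactly. With probability tending to one, the pseudoinverse in $T_\Pi$ is therefore the inverse on $\mathbf 1^\perp$. Independence and Step 5 give the $\chi^2_{r-1}$ limit under the null. The power statement follows from $T_\Pi\ge\hat d_r^{\,2}/\|\widehat V^{(1)}+\widehat V^{(2)}\|$.

For (ii), the Hoffman–Wielandt inequality gives
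$$
|\hat d_r-d_r|\le\sum_{a=1}^2|F(\widehat K^{(a)})-F(K^{(a)})|.
$$
Multiplied by $\sqrt N$, the right side converges to a sum of norms of two independent nondegenerate Gaussian vectors. Its distribution function is continuous and strictly increasing on $(0,\infty)$. By covariance consistency, $\sqrt N\hat q_\alpha$ converges in probability to its $(1-\alpha)$-quantile. This proves Theorem 3.3. ∎

## S5 Proof of Theorem 3.4

We use the second moment method, as in Perry et al. (2018), together with the following observation.

Suppose $J$ priors are supported almost surely on loading sequences with $J$ different limiting profiles. Suppose the mixture laws have likelihood ratios $\mathcal L_j$ with respect to a common law $\mathbb P_0$, and $\limsup\mathbb E_0\mathcal L_j^2\le C_0$. If an estimator is consistent on all these sequences, dominated convergence gives $J$ disjoint events, the $j$th having probability tending to one under the $j$th mixture. By Cauchy–Schwarz, each has $\mathbb P_0$-probability at least $1/C_0-o(1)$. Hence $J\le C_0$.

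We also use the identity $e^{N|\Xi|^2/2}=\mathbb Ee^{\sqrt N\langle\mathsf G,\Xi\rangle}$, where $\mathsf G$ has independent standard normal entries.

**Part (i).** Choose the signs $\epsilon_i$ independently and uniformly. The cross terms between $H$ and $H^\perp$ in the definition of $\Gamma(f_l)$ tend to zero almost surely, by Hoeffding's inequality and Borel–Cantelli. With all signs positive they also tend to zero, because $H$ is invariant. So the random sequence lies in $\mathcal A_t$ almost surely.

Reveal all $P_{H^\perp}z_\mu$, and let $\mathbb P_0$ be the resulting law at $t=0$. Gaussian integration gives
$$
\mathbb E_0\mathcal L_t^2=\mathbb E\exp\Big(\sum_\mu z_\mu^\top\Xi z_\mu'\Big),\qquad\Xi=t^2\sum_i\epsilon_i\epsilon_i'\sigma_i^{-1}P_Ha_ia_i^\top P_H.
$$
Here $\epsilon'$ is an independent copy of $\epsilon$, and $z_\mu,z_\mu'$ are conditionally independent given their common $H^\perp$ component.

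Given $\Xi$, each $z_\mu^\top\Xi z_\mu'$ is centered, since $H$ is decoupled, and is bounded by $\kappa^2|\Xi|$. Hoeffding's lemma bounds the second moment by $\mathbb E\exp(N\kappa^4|\Xi|^2/2)$. Apply the Gaussian identity, and then Hoeffding's lemma to the signs. With $\beta_i=\sqrt N\kappa^2t^2\sigma_i^{-1}\operatorname{vec}(P_Ha_ia_i^\top P_H)$, this gives, for small $t$,
$$
\mathbb E_0\mathcal L_t^2\le\det\Big(I-\sum_i\beta_i\beta_i^\top\Big)^{-1/2}\le\Big(1-\sum_i|\beta_i|^2\Big)^{-1/2}.
$$
Since $\sum_i|\beta_i|^2\le Ct^4$, the bound is at most $\sqrt2$ for $t\le t_0$.

After decreasing $t_0$, the smallest entry of the limiting profile is
$$
\frac{t^2\lambda_{\min}(D|_H)}{\operatorname{Tr}D|_{H^\perp}+t^2\operatorname{Tr}D|_H},
$$
which is strictly increasing in $t$. Consistency at two values of $t$ would give $2\le\sqrt2$.

**Part (ii).** The vector $z$ has mean zero and covariance $I_2$, and
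$$
\mathbb E[z_2\mid z_1]=\tfrac{\sqrt2}{8}\sin\vartheta\sin4\vartheta\not\equiv0.
$$
For $D_1>D_*$, Proposition 2.1(ii) and Theorem 3.2 apply.

For the converse, let $\omega$ be uniform on the circle of radius $\sqrt2$, and let primes denote independent copies. We first show that every $2\times2$ matrix $\Xi$ satisfies
$$
\mathbb Ee^{\omega^\top\Xi\omega'}\le e^{|\Xi|^2/2},\qquad\mathbb Ee^{z^\top\Xi z'}\le e^{|\Xi|^2/2}.\tag{S12}
$$
Let $a,b$ be the singular values of $\Xi$. By rotation invariance, $\omega^\top\Xi\omega'$ has the law of $(a+b)\cos\phi+(a-b)\cos\phi'$, with independent uniform angles. Put $s=(a+b)^2/4$ and $t=(a-b)^2/4$, so that $s+t=|\Xi|^2/2$. Odd moments vanish, and
$$
\frac{\mathbb E(\omega^\top\Xi\omega')^{2k}}{(2k)!}=\sum_{j=0}^k\frac{s^jt^{k-j}}{\{j!(k-j)!\}^2}.
$$
For $k\le1$ this equals $(s+t)^k/k!$. For $k\ge2$ it is at most $\frac34(s+t)^k/k!$: at $k=2$ the difference is $(s-t)^2/8$, and for $k\ge3$ we have $j!(k-j)!\ge2$. This proves the first inequality in (S12).

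For $z$, odd moments vanish because $z$ and $-z$ have the same law. The second moment is again $|\Xi|^2$. Higher even moments exceed those for $\omega$ by a factor of at most $(9/8)^2<4/3$. This proves the second inequality.

Now draw $a_i=p^{-1/2}D^{1/2}\omega_i$ independently. By Hoeffding's inequality and Borel–Cantelli, these loadings are almost surely isotropic and satisfy Assumption 2.2. Let $\mathbb P_0$ be the law of pure noise. Put $\Xi=A^\top\Sigma^{-1}A'$ and $\gamma_N=Np^{-2}\sum_i\sigma_i^{-2}$, so that $\gamma_N\to D_*^{-2}$. Applying (S12) first to the $z_\mu$ and then to the $\omega_i$ gives
$$
\mathbb E_0\mathcal L^2\le\mathbb Ee^{\sqrt N\langle\mathsf G,\Xi\rangle}\le\mathbb E\exp\Big(\frac{\gamma_N}2|D^{1/2}\mathsf GD^{1/2}|^2\Big)=\prod_{j,l\le2}(1-\gamma_ND_jD_l)^{-1/2}.
$$
If $D_1<D_*$, the limit superior is at most $(1-D_1^2/D_*^2)^{-2}$ for every $D_2<D_1$. Distinct values of $D_2$ give distinct profiles. An estimator can therefore be consistent for only finitely many of them. ∎
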